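# Distribution-Free Goodness-of-Fit Testing for Classifiers: Finite-Sample Level at No Asymptotic Cost in Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic classifier $\hat\eta$ can be compared with the true conditional probability $\eta$ by testing
$$H_0:\ \mathbb E\big[D_f(\mathsf{Bern}(\eta(X))\,\|\,\mathsf{Bern}(\hat\eta(X)))\big]\le\tau .$$
The GRASP test of Javanmard and Mehrabi has level $\alpha$ for this hypothesis at every sample size $n$. It has no power guarantee, and we show that its distribution-free version misses some fixed alternatives however it is tuned. We construct a test with the same finite-sample guarantee whose power is optimal in two senses.

First, for every $f$ and every fixed alternative, its type II error has the best possible exponent. Second, suppose that $f$ is smooth with $f''>0$, that $\eta$ and $\hat\eta$ stay away from $0$ and $1$, and that $\tau\asymp n^{-\theta}$ with $0\le\theta<1$. Then its power is within $o(1)$ of that of the most powerful test designed for the true alternative. This holds uniformly over all feature distributions on the $d$-dimensional cube and all $\eta$ in an $s$-Hölder ball, provided that
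$$s>\frac d4\cdot\frac{1+\theta}{1-\theta}.$$
No test has this property at or below that threshold. Our test can be enlarged to reject whenever finite-sample GRASP does. We also give an optimal model-X version.

## 1 Introduction

A classifier that reports probabilities should be judged by how close they are to the true ones. Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. holdout sample from a law $P$ with binary labels, and let $\eta(x)=P(Y=1\mid X=x)$. Let $\hat\eta$ be a model fitted on other data. Javanmard and Mehrabi [JM24] proposed to test
$$H_0:\ \Psi(P)\le\tau,\qquad \Psi(P):=\mathbb E\big[D_f(\mathsf{Bern}(\eta(X))\,\|\,\mathsf{Bern}(\hat\eta(X)))\big].\tag{1}$$
Their main result [JM24, Theorem 3.6] concerns two decision rules. One has level $\alpha$ for every $n$, with no restriction on $\eta$ or on the feature law $P_X$. The other rejects more often but is valid only in the limit. They gain further power by assuming that $P_X$ is known. This suggests that power must be bought with weaker guarantees or stronger assumptions, and it leads to the following question.

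*(∗) How much power must a test of (1) give up in order to be valid for every sample size and every null distribution?*

We show that asymptotically it need give up none. Our benchmark is the power envelope, the power of the best valid test when the alternative is revealed in advance. One distribution-free test reaches this envelope on every Hölder class on which it can be reached. Below that range it remains out of reach even for tests that know $P_X$ and are only asymptotically valid, on smooth nulls alone.

The main difficulty is as follows. By convexity, any fitted regression function yields a statistic whose mean is at most $\Psi(P)$, and hence a valid test. The statistic is biased downward by the squared error of the fit. At the usual rate $n^{-2s/(2s+d)}$, this bias is negligible only at twice the smoothness we are aiming for. Higher-order corrections remove the bias for smooth $\eta$, but their usual analysis gives no control on the rest of the null. We design a correction that never overshoots in expectation, for any $P$. Its variance is bounded in terms of the amount by which it undershoots, and this gives finite-sample validity.

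### 1.1 Related works

**Goodness-of-fit for classifiers.** The closest work is [JM24]. Zhang, Ding and Yang [ZDY23] give an asymptotic test based on adaptive binning. Chen and Lei [CL26] treat multi-class models with a trained distinguisher and report better power than GRASP in simulations. They replace $D_f$ by a distance based on the area under the ROC curve, and their level guarantee is asymptotic. We know of no earlier test of (1) that is valid in finite samples and attains the power envelope.

**Tolerant testing.** Minimax separation rates for tolerant hypotheses are studied in [CJKL22] and [KMWB25]. We study the power function itself, at each alternative. Our impossibility proof uses Ingster's mixture method [IS03].

**Valid and efficient inference.** One-sided bounds obtained from a working model underlie variational divergence estimation [NWJ10] and the floodgate method [ZJ20]. Romano and Wolf [RW00] reconciled finite-sample validity with efficiency for a bounded mean. Tests with optimal exponents against all alternatives go back to Hoeffding [H65] and Tusnády [T77]. Our exponent result applies that classical line of argument to (1).

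**Bias correction.** The threshold $d/4$, our case $\theta=0$, is familiar from functional estimation [BR88, BM95, RTLV09]. We borrow the use of independent undersmoothed fits from Newey and Robins [NR18] and McClean et al. [MBKW24]. The latter identify the role of the fit's covariance kernel, for the expected conditional covariance under a design density bounded above and below. Taylor corrections built from products of independent estimates appear in [KL26]; see also [CK26] and, for regression functionals, [HDD26]. Aronow and Lopatto [AL26] use polynomial interpolation to handle rough design densities. These works concern estimation and inference under regularity conditions. We need one-sided control under every law.

### 1.2 Summary of contributions and organization

- **Section 2** defines the optimality criteria and computes the power envelope.
- **Section 3** constructs the test. Theorem 3.4 proves finite-sample validity, and Theorems 3.5 and 3.6 prove the two optimality properties. Theorem 3.7 shows that the smoothness threshold is exact, and that for total variation no amount of smoothness suffices. The section ends with a comparison with GRASP.
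- **Section 4** treats known $P_X$ and quantifies what this knowledge is worth.

The proofs are in Appendix A. The level guarantee is non-asymptotic, while the power guarantees are asymptotic. Our constants are explicit but large, and we make no claim about performance at moderate $n$ beyond Corollary 3.9.

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for a fixed $\alpha\in(0,1/2]$. Norms $\|\cdot\|_p$ are taken under $P$. The dyadic cube of side $2^{-j}$ containing $x$ is $A_j(x)$. Constants $c,C>0$ may change between occurrences and do not depend on $n$ or $P$.

## 2 Problem formulation

Let $f$ be convex and continuous on $[0,\infty)$ with $f(1)=0$, and let $\hat\eta$ take values in $(0,1)$. We take the feature space to be $[0,1)^d$. This loses nothing in the results that assume no smoothness of $\eta$, because $\mathbb R^d$ maps injectively into the cube. Put
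$$F_x(t)=\hat\eta(x)f\Big(\frac t{\hat\eta(x)}\Big)+(1-\hat\eta(x))f\Big(\frac{1-t}{1-\hat\eta(x)}\Big),\qquad t\in[0,1].$$
This function is convex and nonnegative, it vanishes at $\hat\eta(x)$, and $\Psi(P)=\mathbb EF_X(\eta(X))$.

For a function $g$ of the features, define
$$\zeta_g(x,y)=\min_{t\in[0,1]}\{F_x(t)+g(x)(y-t)\}.$$
Let $g_1,g_2,\dots$ enumerate the rational-valued functions that are constant on the dyadic cubes of some level.

**Lemma 2.1.** *We have $|\zeta_g|\le|g|$, and $\Psi(P)=\sup_j\mathbb E_P\zeta_{g_j}$ for every $P$.*

**Definition 2.2** (power envelope). A test is *valid* if it rejects with probability at most $\alpha$ under every law satisfying (1). The *power envelope* $\pi_n^*(P)$ is the supremum of $\mathbb E_P\phi$ over valid, possibly randomized, tests $\phi$ based on $n$ observations.

Fix $\kappa\in(0,1/2)$. The next assumption is used only in statements about the envelope.

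**Assumption 2.3.** The function $f$ is $C^5$ on $(0,\infty)$ with $f''>0$. The model $\hat\eta$ takes values in $[\kappa,1-\kappa]$. The tolerance satisfies $\tau=\tau_n\asymp n^{-\theta}$ for some $\theta\in[0,1)$.

This covers the KL, Hellinger, $\chi^2$ and Jensen–Shannon divergences. A fixed positive tolerance corresponds to $\theta=0$.

Let $\mathcal C$ be the set of laws with $\eta\in[\kappa,1-\kappa]$. Let $\mathcal C(s)\subset\mathcal C$ consist of those for which $\eta$ has $s$-Hölder norm at most a fixed $R$. Neither class restricts $P_X$, which may be discrete or singular.

For differentiable $f$, denote the tangent line of $F_x$ at $t$ by
$$\ell(t;x,y)=F_x(t)+F_x'(t)(y-t),$$
and set
$$\xi_P^*(x,y)=\ell(\eta(x);x,y),\qquad \sigma^2(P)=\operatorname{Var}_P\xi_P^* .$$

**Proposition 2.4.** *Under Assumption 2.3, $\sigma^2(P)\asymp\Psi(P)$ on $\mathcal C$. Moreover, uniformly over $P\in\mathcal C$ with $\Psi(P)\ge\tau_n$,*
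$$\pi_n^*(P)=\Phi\Big(\frac{\sqrt n\,(\Psi(P)-\tau_n)}{\sigma(P)}-z_\alpha\Big)+o(1).\tag{2}$$

We measure the shortfall of a test by its regret,
$$\mathcal R_n(\phi;s)=\sup\{\pi_n^*(P)-\mathbb E_P\phi:\ P\in\mathcal C(s),\ \Psi(P)>\tau_n\}.$$
Valid tests with vanishing regret are asymptotically uniformly most powerful on $\mathcal C(s)$. The test that ignores the data and rejects with probability $\alpha$ has regret at most $1-\alpha$.

## 3 Distribution-free setting

### 3.1 Test statistic

The statistic is built from a regression fit whose covariance is controlled under every law, and from a polynomial that lies below the divergence.

**A stable fit.** Fix a degree $q\ge0$. Let $v(x)\in\mathbb R^B$ list the monomials of degree at most $q$, so that $B=\binom{d+q}{q}$. We say that an index set $S$ *interpolates $x$ in a cube $A$* if the following hold:

- $x$ and all $X_i$, $i\in S$, lie in $A$;
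- the vectors $v(X_i)$, $i\in S$, are linearly independent;
- $v(x)=\sum_{i\in S}w_iv(X_i)$ with $|w_i|\le1$ for all $i$.

In that case $|S|\le B$ and the weights are unique. When $m$ is a power of two, split $[m]$ into consecutive blocks of length $2^l$, and let $I_l(r)$ be the block containing $r$.

> **Algorithm 1: interpolation fit.**
>
> *Input:* $m$ observations, with $m$ a power of two; a resolution $k=2^{Jd}\le m$; a point $x$.
>
> For each $r\in[m]$:
> 1. Run through $j=J,J-1,\dots,0$. For each $j$, run through $l=0,\dots,\log_2m$. For each $l$, run through the sets $S\subset I_l(r)$ with $|S|\le B$ in a fixed order.
> 2. Stop at the first $S$ that interpolates $x$ in $A_j(x)$, and put $b(x,r)=\sum_{i\in S}w_iY_i$. If there is none, put $b(x,r)=0$.
>
> *Output:* $\hat b(x)=m^{-1}\sum_rb(x,r)$.

Write $b(x)=\mathbb E\hat b(x)$ and $\Sigma(x,x')=\operatorname{Cov}(\hat b(x),\hat b(x'))$. Put
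$$\Lambda=(B+3)\log(6m),\qquad \lambda=4B^3\Lambda^3/m .$$

**Proposition 3.1.** *For every $P$, we have $|\hat b|\le B$ and*
$$\int\Sigma(x,x)\,dP_X\le k\lambda,\qquad \iint\Sigma^2\,dP_X\,dP_X\le k\lambda^2.\tag{3}$$
*If $P\in\mathcal C(s)$ and $s':=\min(s,q+1)\ge d/4$, then for $p\in\{2,4\}$,*
$$\|b-\eta\|_p^p\le C\big(k^{-ps'/d}+\sqrt k\,\lambda\big).\tag{4}$$

**A one-sided correction.** Suppose that $f$ is $C^5$ on $(0,\infty)$. Let $M_0\ge1$ bound $|\partial_t^j\ell(t;x,y)|/j!$ for $0\le j\le4$, $t\in[\kappa/2,1-\kappa/2]$, $y\in[0,1]$ and $\hat\eta(x)\in[\kappa,1-\kappa]$. Such a bound depends only on $f$ and $\kappa$. Set
$$M=3M_0(2/\kappa)^3,\qquad H=120M(B+2)^4 .$$

Given a pilot function $a$ with values in $[\kappa,1-\kappa]$, define
$$\Pi(u;x,y)=\sum_{j=0}^4c_j(x,y)u^j,\qquad c_j=\frac{\partial_t^j\ell(a(x);x,y)}{j!}\ \ (j\le3),\qquad c_4=-M.$$
Where $\hat\eta(x)\notin[\kappa,1-\kappa]$, set all $c_j=0$ instead. Given four fits $\hat b_1,\dots,\hat b_4$, we replace each power of $u$ by an average of products of distinct fits:
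$$\xi(x,y)=\sum_{S\subset[4]}\binom4{|S|}^{-1}c_{|S|}(x,y)\prod_{i\in S}\big(\hat b_i(x)-a(x)\big).\tag{5}$$

The next result is the main step. Its first part assumes nothing about $\eta$ or about the accuracy of the fits.

**Proposition 3.2.** *Fix $a$ and a law $P$ with $\Psi(P)<\infty$. Let $\hat b_1,\dots,\hat b_4$ be i.i.d. random functions bounded by $B$, with mean $b$ and covariance kernel satisfying $\iint\Sigma^2\,dP_X\,dP_X\le\rho^2$, where $\rho>0$. Put*
$$\mu=\int\xi\,dP,\qquad \Delta=\Psi(P)-\mathbb E\mu,\qquad \bar\rho=HB^2\rho .$$

*(a) We have $|\xi|\le H/2$, $\Delta\ge0$ and $\operatorname{Var}\mu\le\bar\rho(\Delta+\bar\rho)$. For every $\gamma\in(0,1)$,*
$$\mathbb P\big(\mu>\Psi(P)+\bar\rho/\gamma\big)\le\gamma .$$

*(b) If $\eta$ and $\hat\eta$ take values in $[\kappa,1-\kappa]$, then*
$$\Delta\le4M\|a-\eta\|_4^4+H\|b-\eta\|_2^2,\qquad |\xi-\xi_P^*|\le2M(a-\eta)^4+H\sum_{i=1}^4|\hat b_i-\eta|.$$

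### 3.2 Decision rule

From now on, let $\gamma=\alpha/(5\log(en))$. Given $N\ge2$ numbers in $[-H,H]$ with sample mean $\bar\xi$ and unbiased sample variance $\hat\sigma^2$, define
$$\mathsf{LB}=\bar\xi-\frac{z_{\alpha-4\gamma}}{\sqrt N}\Big(\hat\sigma+2H\sqrt{\frac{2\log(1/\gamma)}{N-1}}\Big)-\frac H{\gamma^{3/2}N}.$$

**Lemma 3.3.** *If the numbers are i.i.d. with mean $\mu$ and variance $\sigma^2$, then $\mathbb P(\mathsf{LB}>\mu)\le\alpha-2\gamma$. If also $N/n\to1$, then $\sqrt n(\mathsf{LB}-\mu)/\sigma$ converges to $\mathsf N(-z_\alpha,1)$ in Kolmogorov distance. For each fixed $c>0$, the convergence is uniform over laws on $[-H,H]$ with $\sigma\ge n^{c-1/2}$.*

> **Algorithm 2: the test.**
>
> 1. Let $m$ be the largest power of two not exceeding $n/(6\log(en))$. Let $k$ be the largest power of $4^d$ not exceeding $\max\{1,\min(m,\,n\tau/\log^{12}(en))\}$.
> 2. Set aside five disjoint groups of $m$ observations. On the first, run Algorithm 1 at resolution $\sqrt k$ and clip the output to $[\kappa,1-\kappa]$, obtaining $a$. On the others, run it at resolution $k$, obtaining $\hat b_1,\dots,\hat b_4$.
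> 3. Evaluate (5) on the remaining $N=n-5m$ observations, and put
> $$\hat\tau^{(1)}=\mathsf{LB}-HB^2\sqrt k\,\lambda/\gamma .$$
> If $f$ is not $C^5$, or if no $m$ exists in step 1, put $\hat\tau^{(1)}=-\infty$.
> 4. Using all observations, put
> $$\hat\tau^{(2)}=\max_{j\le n}\Big\{\frac1n\sum_{i=1}^n\zeta_{g_j}(X_i,Y_i)-\sup|g_j|\sqrt{\frac{2\log(n/\gamma)}n}\Big\}.$$
> 5. Output $\hat\tau=\max(\hat\tau^{(1)},\hat\tau^{(2)})$ and the decision $\phi_n=\mathbb 1\{\hat\tau>\tau\}$.

The bound $\hat\tau^{(1)}$ receives almost all of the level and handles alternatives near the boundary of the null. The bound $\hat\tau^{(2)}$ handles fixed alternatives with no regularity.

### 3.3 Size of the test

**Theorem 3.4.** *For all $f$, $\hat\eta$, $n$, $\tau\ge0$ and $P$,*
$$\mathbb P\big(\hat\tau>\Psi(P)\big)\le\alpha .$$
*Thus $\hat\tau$ is a lower confidence bound for $\Psi(P)$, and $\phi_n$ is valid.*

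This is the finite-sample guarantee of [JM24, Theorem 3.6]. It needs no counterpart of their assumption that the scores have densities.

### 3.4 Power of the test

**Theorem 3.5** (fixed alternatives). *Fix any $f$, $\hat\eta$ and $\tau\ge0$, and any $P$ with $\Psi(P)>\tau$. Then*
$$\lim_{n\to\infty}-\frac1n\log\mathbb E_P(1-\phi_n)=e(P):=\inf_{Q:\,\Psi(Q)\le\tau}\mathsf{KL}(Q\|P)\in(0,\infty].$$
*No sequence of valid tests has a larger exponent at $P$.*

For alternatives that may approach the null, the critical smoothness is
$$s_\theta=\frac d4\cdot\frac{1+\theta}{1-\theta}.$$

**Theorem 3.6** (attaining the envelope). *Let Assumption 2.3 hold, and take $q\ge\lfloor s_\theta\rfloor$. For every $s>s_\theta$, uniformly over $P\in\mathcal C(s)$ with $\Psi(P)\ge\tau_n$,*
$$\mathbb E_P\phi_n=\Phi\Big(\frac{\sqrt n\,(\Psi(P)-\tau_n)}{\sigma(P)}-z_\alpha\Big)+o(1).$$
*In particular, $\mathcal R_n(\phi_n;s)\to0$.*

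The test does not use $s$, $R$ or $P_X$. At laws of $\mathcal C(s)$ on the boundary of the null, its rejection probability tends to $\alpha$.

The converse requires that the class meet this boundary. We assume that for all large $n$ there is a law $P_0=P_{0,n}$ with uniform features and $\Psi(P_0)=\tau_n$. Its regression function $\eta_0$ is to have $s$-Hölder norm at most $R/2$ and values in $[\kappa',1-\kappa']$, for a fixed $\kappa'>\kappa$. For example, if $\hat\eta\equiv1/2$, $R\ge2$ and the $\tau_n$ are small enough, one can add to $1/2$ a multiple of a fixed smooth bump.

**Theorem 3.7** (the threshold is exact). *Suppose that such laws $P_0$ exist. Let $\phi_n'$ be any tests with $\limsup_n\mathbb E_{P_0}\phi_n'\le\alpha$.*

*(a) Under Assumption 2.3, $\liminf_n\mathcal R_n(\phi_n';s)$ is positive if $s=s_\theta$, and is at least $1-\alpha$ if $s<s_\theta$.*

*(b) Let $f(t)=|t-1|/2$, and suppose that $\eta_0=\hat\eta$ on a fixed subcube. Then $\liminf_n\mathcal R_n(\phi_n';s)\ge1-\alpha$, whatever the value of $s$.*

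Theorem 3.7 asks only for asymptotic level along one known sequence of smooth null laws. Together with Theorems 3.4 and 3.6, it answers (∗): requiring finite-sample validity on the whole null does not move the threshold.

### 3.5 Comparison with GRASP

Distribution-free GRASP draws $W$ uniformly from $[0,\hat\eta(X)]$ if $Y=1$, and from $[\hat\eta(X),1]$ otherwise. It ranks a score $T(X,W)$ among $KL-1$ scores $T(X,\widetilde W)$ with $\widetilde W$ uniform on $[0,1]$, and groups the ranks into $L$ equal bins. Let $V_l$ be the bin counts and $p_l$ the bin probabilities. Let $\mathcal U_\tau$ be the set of probability vectors $p'$ with $L^{-1}\sum_lf(Lp_l')\le\tau$. The finite-sample rule rejects when
$$\min_{p'\in\mathcal U_\tau}\frac1n\sum_l\frac{(V_l-np_l')^2}{p_l'+1/L}\ge L+\sqrt{2L/\alpha}.$$
In this subsection, scores satisfy the density condition of [JM24, Assumption 3.3]. Then $H_0$ implies $p\in\mathcal U_\tau$ [JM24, Theorem 3.5].

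**Proposition 3.8.** *(a) If $p\in\mathcal U_\tau$, the rule rejects with probability at most $\min\{\alpha,\,4/n+4/L\}$.*

*(b) Let $f$ be strictly convex, let $\hat\eta\equiv1/2$, and suppose that $|2\eta(X)-1|$ is not almost surely constant. Then there is a $\tau<\Psi(P)$ at which the rule has power at most $\alpha$, for all $n$, $T$, $K$ and $L$.*

Against the alternatives in (b), our test has exponentially small type II error by Theorem 3.5. Part (a) shows that GRASP uses little of its level when $L$ is large, so the remainder can be spent on our test.

**Corollary 3.9.** *Run finite-sample GRASP with any scores and with $L=L_n\to\infty$. Reject if it rejects, or if Algorithm 2 rejects at level $\alpha_n=\alpha-4/n-4/L_n$; omit the second test when $\alpha_n\le0$. The combined test is valid for every $n$ and satisfies the conclusions of Theorems 3.5 and 3.6.*

## 4 Model-X setting

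### 4.1 Test statistic and decision rule

When $P_X$ is known, we make two changes to Algorithm 2.

In step 3, let $\tilde b$ be $\hat b_1$ clipped to $[\kappa,1-\kappa]$. Put $\chi(x)=F_x(\tilde b(x))$ where $\hat\eta(x)\in[\kappa,1-\kappa]$, and $\chi(x)=0$ elsewhere. Replace $\xi$ by $\xi-\chi+\int\chi\,dP_X$.

In step 4, use the first $n$ members of an enumeration of the functions $\zeta_{g_j}+g_{j'}-\int g_{j'}\,dP_X$. Replace $\sup|g_j|$ by $\sup|g_j|+2\sup|g_{j'}|$.

### 4.2 Size and power of the model-X test

Validity, the envelope and the exponent $e(P)$ are now defined using only the null laws whose feature marginal is $P_X$.

**Theorem 4.1.** *With these definitions, Proposition 2.4 and Theorems 3.4–3.7 hold for the modified test, with $\sigma^2(P)$ replaced by*
$$\sigma^2_{\rm MX}(P)=\mathbb E\big[F_X'(\eta(X))^2\,\eta(X)(1-\eta(X))\big].$$

Since $\sigma^2=\sigma_{\rm MX}^2+\operatorname{Var}F_X(\eta(X))$, knowing $P_X$ multiplies the effective sample size in (2) by
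$$1+\frac{\operatorname{Var}F_X(\eta(X))}{\sigma^2_{\rm MX}(P)}\le1+C\|\eta-\hat\eta\|_\infty^2,$$
where the inequality follows from (6) below. In this regime the gain is small for a model that is uniformly close to the truth.

## References

- [AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 2008.
- [AL26] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- [BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [BM95] L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.
- [BR88] P. Bickel and Y. Ritov. Estimating integrated squared density derivatives. *Sankhyā A*, 1988.
- [CJKL22] C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.
- [CK26] W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
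- [CL26] Y. Chen and J. Lei. Evaluating black-box classifiers via stable adaptive two-sample inference. arXiv:2604.05470.
- [DZ98] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
- [H65] W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, 1965.
- [HDD26] Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.
- [IS03] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- [JM24] A. Javanmard and M. Mehrabi. GRASP: a goodness-of-fit test for classification learning. *J. R. Stat. Soc. B*, 2024. Numbering follows arXiv:2209.02064.
- [KL26] V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. 2026.
- [KMWB25] L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717.
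- [LW86] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.
- [MBKW24] A. McClean, S. Balakrishnan, E. Kennedy and L. Wasserman. Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
- [MP09] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- [NR18] W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- [NWJ10] X. Nguyen, M. Wainwright and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inform. Theory*, 2010.
- [RTLV09] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.
- [RW00] J. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, 2000.
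- [S11] I. Shevtsova. On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554.
- [T77] G. Tusnády. On asymptotically optimal tests. *Ann. Statist.*, 1977.
- [ZDY23] J. Zhang, J. Ding and Y. Yang. Is a classification procedure good enough? A goodness-of-fit assessment tool for classification learning. *J. Amer. Statist. Assoc.*, 2023.
- [ZJ20] L. Zhang and L. Janson. Floodgate: inference for model-free variable importance. arXiv:2007.01283.

## A Proofs of theorems and lemmas

### A.1 Proof of Lemma 2.1

Since $|y-t|\le1$, we have $|\zeta_g-\zeta_{g'}|\le|g-g'|$. Also $\zeta_0=0$, which gives the first claim. The function $\zeta_g$ is affine in $y$, so choosing $t=\eta(x)$ gives
$$\mathbb E[\zeta_g\mid X=x]=\zeta_g(x,\eta(x))\le F_x(\eta(x)).$$

By convex duality, $F_x(\eta(x))$ is the supremum of $\zeta_c(x,\eta(x))$ over rational constants $c$. Enumerate the rationals starting from $0$, and let $g^{(j)}(x)$ be the best of the first $j$. Monotone convergence gives $\mathbb E\zeta_{g^{(j)}}\uparrow\Psi(P)$. Each $g^{(j)}$ is bounded, so it is an $L^1(P_X)$ limit of rational dyadic step functions. The Lipschitz bound completes the proof. ∎

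### A.2 Proof of Proposition 2.4

We have $F_x(\hat\eta(x))=F_x'(\hat\eta(x))=0$, and $c\le F_x''\le C$ on $[\kappa/2,1-\kappa/2]$. Hence
$$F_x(\eta)\asymp(\eta-\hat\eta)^2\asymp F_x'(\eta)^2.\tag{6}$$
It follows that $\sigma^2(P)\asymp\sigma^2_{\rm MX}(P)\asymp\Psi(P)$.

Take any $P_n\in\mathcal C$ with $\Psi(P_n)\ge\tau_n$. Write $\sigma_n=\sigma(P_n)$, $\xi^*=\xi^*_{P_n}$ and $t_n=\sqrt n(\Psi(P_n)-\tau_n)/\sigma_n$. Note that $\sigma_n\ge cn^{-\theta/2}$. It suffices to prove (2) along subsequences on which $t_n\to t\in[0,\infty]$.

*Lower bound.* Tangent lines lie below $F_x$, so $\mathbb E_Q\xi^*\le\Psi(Q)$ for all $Q$. Compute $\mathsf{LB}$ from the $n$ values of $\xi^*$ and reject if $\mathsf{LB}>\tau_n$. By Lemma 3.3, proved independently in A.5, this test is valid and its power tends to $\Phi(t-z_\alpha)$.

*Upper bound.* We may assume $t<\infty$. Fix $t'>t$ and put
$$e_y(x)=\frac{t'(\xi^*(x,y)-\Psi(P_n))}{\sigma_n\sqrt n},\qquad dQ_n=(1-e_y(x))\,dP_n .$$
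Under $P_n$, the variable $e_Y(X)$ has mean zero and variance $t'^2/n$, and $\sup|e|\to0$. So $Q_n$ is a probability law for large $n$. Its regression function $\tilde\eta$ satisfies
$$\tilde\eta-\eta=\frac{\eta(1-\eta)(e_0-e_1)}{1-\eta e_1-(1-\eta)e_0}.$$
Since $\operatorname{Var}(e_Y\mid X)=\eta(1-\eta)(e_0-e_1)^2$, we get $\mathbb E_{Q_n}(\tilde\eta-\eta)^2=O(1/n)$. Taylor's theorem now gives
$$\Psi(Q_n)=\mathbb E_{Q_n}\xi^*+O(1/n)=\Psi(P_n)-t'\sigma_n/\sqrt n+O(1/n).$$
This is at most $\tau_n$ for large $n$, so every valid test has level $\alpha$ at $Q_n$.

Under $P_n$, the log-likelihood ratio $\sum_i\log(1-e_{Y_i}(X_i))$ converges to $\mathsf N(-t'^2/2,t'^2)$, by a second-order expansion and Lindeberg's theorem. By Le Cam's third lemma, it converges to $\mathsf N(t'^2/2,t'^2)$ under $Q_n$. The Neyman–Pearson lemma gives $\limsup\pi_n^*(P_n)\le\Phi(t'-z_\alpha)$. Let $t'\downarrow t$. ∎

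### A.3 Proof of Proposition 3.1

The bound $|\hat b|\le B$ is immediate. We will use $J+1\le\log_2(2m)\le\Lambda/2$, $\Lambda\ge5$ and $\sum_{j\le J}2^{jd}\le2k$.

**Step 1: most points are interpolated.** For a cube $A$ and a block $I$, let $\nu(A,I)$ be the $P_X$-mass of the points of $A$ that no subset of $I$ interpolates in $A$. We bound it using a maximum-volume basis, as in [AK08], and sample compression [LW86].

Among the vectors $v(X_i)$ with $i\in I$ and $X_i\in A$, choose a basis of their span with maximal volume. Let $S^*$ be its index set, which is empty if there are no such vectors. By Cramer's rule, $S^*$ interpolates every $X_i\in A$ with $i\in I$.

For a fixed $S\subset I$, the set $U_S$ of points of $A$ not interpolated by $S$ depends only on $(X_i)_{i\in S}$. If $\nu(A,I)>t$, then some $S$ with $|S|\le B$, namely $S^*$, has $P_X(U_S)>t$ while $U_S$ contains no $X_i$ with $i\in I\setminus S$. So for $t\le1$,
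$$\mathbb P(\nu(A,I)>t)\le(|I|+1)^Be^{B-t|I|}\le(6m)^Be^{-t|I|}.$$
There are at most $2m$ cubes of level at most $J$, and at most $2m$ blocks. Hence the event
$$\mathcal E=\{\nu(A,I)\le\Lambda/|I|\text{ for all these cubes and blocks}\}$$
has probability at least $1-1/m$.

**Step 2: no observation is used too often.** Let $S(x,r)$ and $I(x,r)$ be the set and block at which the search stops, both empty if it fails. Let $p_i(x)$ be the fraction of $r\in[m]$ with $i\in S(x,r)$. Then $p_i\le1$ and $\sum_ip_i\le B$.

Suppose that the search selects $i$ at stage $(j,l)$. Then $r\in I_l(i)$ and $x\in A_j(X_i)$. If $l=0$, then $r=i$. If $l\ge1$, then stage $(j,l-1)$ failed. On $\mathcal E$, this confines $x$ to a set of mass at most $\Lambda2^{1-l}$, for each of the $2^l$ possible values of $r$. Therefore, on $\mathcal E$,
$$\int p_i\,dP_X\le\frac{1+2\Lambda(J+1)\log_2m}m\le\frac{\Lambda^3}{2m}.$$
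Adding the contribution of $\mathcal E^c$ gives
$$\mathbb E\max_i\int p_i\,dP_X\le\Lambda^3/m.\tag{7}$$

If $S(x,r)$ and $S(x,r')$ intersect, their blocks are nested, and the larger block contains both $r$ and $r'$. Thus
$$\sum_ip_i(x)^2=\frac1{m^2}\sum_{r,r'}|S(x,r)\cap S(x,r')|\le\frac{2B}{m^2}\sum_r|I(x,r)|.$$
On $\mathcal E$, the same observation about failed stages gives, for each $r$,
$$\int|I(x,r)|\,dP_X\le1+\sum_{j=0}^J\sum_{l=1}^{\log_2m}2^l\cdot2^{jd}\Lambda2^{1-l}\le2k\Lambda^2 .$$
Consequently,
$$\mathbb E\sum_i\int p_i^2\,dP_X\le\frac{4Bk\Lambda^2+B}m\le\frac{Bk\Lambda^3}m.\tag{8}$$

**Step 3: covariance.** The Efron–Stein inequality [BLM13, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z$ is a function of independent observations and $Z_i$ does not depend on the $i$th.

Let $\hat b^{-i}$ be the fit obtained by skipping all sets that contain $i$. It does not depend on observation $i$. A search changes only if it had selected $i$, so $|\hat b-\hat b^{-i}|\le2Bp_i$. Applying the inequality to $\hat b(x)$ and using (8) gives the first part of (3).

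For $g\in L^2(P_X)$, the same inequality, Cauchy–Schwarz and (7) give
$$\operatorname{Var}\int g\hat b\,dP_X\le4B^2\,\mathbb E\sum_i\Big(\int p_i\,dP_X\Big)\Big(\int g^2p_i\,dP_X\Big)\le\lambda\|g\|_2^2 .$$
So the covariance operator has norm at most $\lambda$ and trace at most $k\lambda$. Its squared Hilbert–Schmidt norm, which equals $\iint\Sigma^2$, is at most $k\lambda^2$.

**Step 4: bias.** For a given $x$, all searches stop at the same level $j(x)$, the finest at which some subset of $[m]$ interpolates $x$. Put $j(x)=-1$ if there is none.

On a cube of level $j$, the function $\eta$ is within $C2^{-js'}$ of a polynomial of degree at most $q$. The weights reproduce such polynomials, have absolute sum at most $B$, and do not depend on the labels. Hence
$$\big|\mathbb E[\hat b(x)\mid X_1,\dots,X_m]-\eta(x)\big|\le C2^{-s'j(x)}.$$
On $\mathcal E$ we have $P_X\{j(x)<j\}\le2^{jd}\Lambda/m$ for $0\le j\le J$. Jensen's inequality yields
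$$\|b-\eta\|_p^p\le C\Big(2^{-ps'J}+\frac\Lambda m\sum_{j=0}^J2^{j(d-ps')}+\frac1m\Big).$$
Since $ps'\ge d/2$, the sum is at most $C\sqrt k$. This proves (4). ∎

### A.4 Proof of Proposition 3.2

All coefficients satisfy $|c_j|\le M$. Therefore $|\xi|\le5M(B+1)^4\le H/2$, and every $u$-derivative of $\Pi$ is bounded by $H$ on $|u|\le B+2$.

**Step 1: the polynomial lies below the divergence.** We claim that
$$G_x(u):=F_x(\eta(x))-\Pi(u;x,\eta(x))\ge0\qquad\text{for all }u\in\mathbb R.$$
This is clear where $\Pi=0$. Elsewhere there are two cases.

- If $|u|\le\kappa/2$, Taylor's theorem and $M\ge M_0$ give $\Pi(u;x,y)\le\ell(a+u;x,y)$.
- If $|u|>\kappa/2$, then $\sum_{j=1}^3|c_j||u|^j\le Mu^4$, so $\Pi(u;x,y)\le\ell(a;x,y)$.

In both cases the claim follows from $\ell(t;x,\eta)\le F_x(\eta)$.

For $|u|\le B+1$, the step $-G_x'(u)/H$ has length at most one. Hence
$$0\le G_x\big(u-G_x'(u)/H\big)\le G_x(u)-\frac{G_x'(u)^2}{2H},$$
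that is,
$$G_x'(u)^2\le2HG_x(u).\tag{9}$$

**Step 2: mean and variance.** Write $\varepsilon_i=\hat b_i-b$, and let $\Pi_j(x)$ be the $j$th $u$-derivative of $\Pi(u;x,\eta(x))$ at $u=b(x)-a(x)$. Expression (5) is symmetric and affine in each $\hat b_i-a$, and it equals $\Pi(u)$ when all four equal $u$. Expanding around $b-a$ therefore gives
$$\xi(x,\eta(x))=\sum_{S\subset[4]}\frac{(4-|S|)!}{4!}\,\Pi_{|S|}(x)\prod_{i\in S}\varepsilon_i(x).$$
As $\xi$ is affine in $y$, the integral of this expression under $P_X$ is $\mu$. The $\varepsilon_i$ are independent and centered, so
$$\Delta=\int G_x(b(x)-a(x))\,dP_X\ge0.$$
For the same reason, the terms belonging to different sets $S$ are uncorrelated, and
$$\operatorname{Var}\mu=\sum_{j=1}^4\binom4j\Big(\frac{(4-j)!}{4!}\Big)^2\iint\Pi_j(x)\Pi_j(x')\Sigma(x,x')^j\,dP_X\,dP_X .$$

By (9), $\|\Pi_1\|_2^2\le2H\Delta$. So the term $j=1$ is at most $H\rho\Delta/2$, by Cauchy–Schwarz. For $j\ge2$ we have $|\Sigma|^j\le B^4\Sigma^2$, and the three coefficients sum to less than one. These terms contribute at most $H^2B^4\rho^2$. This proves $\operatorname{Var}\mu\le\bar\rho(\Delta+\bar\rho)$. Chebyshev's inequality completes part (a):
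$$\mathbb P\big(\mu>\Psi(P)+\bar\rho/\gamma\big)\le\frac{\bar\rho(\Delta+\bar\rho)}{(\Delta+\bar\rho/\gamma)^2}\le\frac{\bar\rho}{\Delta+\bar\rho/\gamma}\le\gamma .$$

**Step 3: accuracy.** Under the conditions of (b), Taylor's theorem between $a$ and $\eta$ gives
$$|\Pi(\eta-a;x,y)-\ell(\eta;x,y)|\le2M(\eta-a)^4.\tag{10}$$
In particular, $G_x(\eta-a)\le2M(\eta-a)^4$. Expanding $G_x$ at $\eta-a$ and using (9),
$$G_x(b-a)\le G_x(\eta-a)+\sqrt{2HG_x(\eta-a)}\,|b-\eta|+\tfrac H2(b-\eta)^2\le2G_x(\eta-a)+H(b-\eta)^2 .$$
Integration gives the bound on $\Delta$.

Finally, (5) is $H$-Lipschitz in each $\hat b_i(x)\in[-B,B]$. Replacing the four fits by $\eta$ one at a time and applying (10) gives the bound on $|\xi-\xi_P^*|$. ∎

### A.5 Proof of Lemma 3.3

By [MP09, Theorem 10], rescaled to $[-H,H]$, each of $\sigma-\hat\sigma$ and $\hat\sigma-\sigma$ exceeds $2H\sqrt{2\log(1/\delta)/(N-1)}$ with probability at most $\delta$. So outside an event of probability $\gamma$, the inequality $\mathsf{LB}>\mu$ implies
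$$\bar\xi-\mu>\frac{z_{\alpha-4\gamma}\,\sigma}{\sqrt N}+\frac H{\gamma^{3/2}N}.\tag{11}$$
Both terms on the right are nonnegative.

The Berry–Esseen inequality for i.i.d. summands holds with constant $1/2$ [S11]. The third absolute central moment is at most $2H\sigma^2$, so the error of the normal approximation is at most $H/(\sigma\sqrt N)$. If $\sigma\sqrt N\ge H/\gamma$, then (11) has probability at most $\alpha-3\gamma$. Otherwise Chebyshev's inequality bounds its probability by $\sigma^2N\gamma^3/H^2\le\gamma\le\alpha-3\gamma$. This proves the first claim.

If $\sigma\ge n^{c-1/2}$, the Berry–Esseen error tends to zero, and $\hat\sigma/\sigma\to1$ in probability. The two deterministic corrections in $\mathsf{LB}$ are $O(n^{-1}\log^{3/2}n)=o(\sigma/\sqrt n)$. All these estimates are uniform, and $z_{\alpha-4\gamma}\to z_\alpha$. The second claim follows. ∎

### A.6 Proof of Theorem 3.4

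We may assume $\Psi(P)<\infty$. Conditionally on the pilot, (3) and Proposition 3.2(a) with $\rho=\sqrt k\lambda$ give
$$\mathbb P\big(\mu>\Psi(P)+HB^2\sqrt k\lambda/\gamma\big)\le\gamma .$$
Conditionally on all five fits, Lemma 3.3 gives $\mathbb P(\mathsf{LB}>\mu)\le\alpha-2\gamma$. Hence $\mathbb P(\hat\tau^{(1)}>\Psi(P))\le\alpha-\gamma$.

By Lemma 2.1 and Hoeffding's inequality, each of the $n$ terms defining $\hat\tau^{(2)}$ exceeds $\Psi(P)$ with probability at most $\gamma/n$. A union bound finishes the proof. ∎

### A.7 Proof of Theorem 3.5

We use Sanov's theorem for the topology generated by bounded measurable functions [DZ98, Theorem 6.2.10]. It states that the empirical law satisfies a large deviation principle with rate $\mathsf{KL}(\cdot\|P)$, and that the sublevel sets of this rate are compact.

The sets
$$\mathcal F_r=\{Q:\ \mathbb E_Q\zeta_{g_j}\le\tau+1/r\ \text{ for all }j\le r\}$$
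are closed and decreasing. By Lemma 2.1, their intersection is the null. For fixed $r$ and large $n$, acceptance implies that the empirical law lies in $\mathcal F_r$. Thus
$$\liminf_n-\tfrac1n\log\mathbb E_P(1-\phi_n)\ge e_r:=\inf_{Q\in\mathcal F_r}\mathsf{KL}(Q\|P).$$

Let $e_\infty=\lim_re_r\le e(P)$. If $e_\infty=\infty$, then $e(P)=\infty$ as well. Otherwise the sets $\mathcal F_r\cap\{\mathsf{KL}(\cdot\|P)\le e_\infty\}$ are nonempty, compact and nested, so they share a null law $Q$. Then $e(P)=e_\infty=\mathsf{KL}(Q\|P)$, which is positive because $Q\ne P$.

Conversely, a valid test accepts with probability at least $1-\alpha$ under each null law $Q$. By Stein's lemma, its type II exponent at $P$ is at most $\mathsf{KL}(Q\|P)$. Take the infimum over $Q$. ∎

### A.8 Proof of Theorem 3.6

Put $\delta_n=\sqrt{\tau_n/n}$, so that $\delta_n=o(\tau_n)$. The choices in Algorithm 2 give $\lambda\asymp n^{-1}\log^4n$ and $k\asymp n\tau_n/\log^{12}n$. With $\rho=\sqrt k\lambda$ and $s'=\min(s,q+1)>s_\theta$, we obtain
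$$\rho/\gamma\asymp\delta_n/\log n,\qquad k\lambda=o(\tau_n),\qquad k^{-2s'/d}=o(\delta_n).\tag{12}$$
The last relation holds because $s'>s_\theta$ is equivalent to $2s'(1-\theta)/d>(1+\theta)/2$.

All estimates below are uniform over $P\in\mathcal C(s)$ with $\Psi(P)\ge\tau_n$. Proposition 3.1 and (12) give
$$\|b-\eta\|_2^2=o(\delta_n),\qquad \mathbb E\|\hat b_i-\eta\|_2^2=o(\tau_n).$$

The pilot uses resolution $\sqrt k$, and clipping can only reduce its error. Before clipping, its pointwise fourth central moment is at most $4B^2$ times its variance. So (3) and (4) give
$$\mathbb E\|a-\eta\|_4^4\le C\big(\sqrt k\lambda+(\sqrt k)^{-4s'/d}\big)=o(\delta_n).$$

By Proposition 3.2(b), $\mathbb E\Delta=o(\delta_n)$ and $\mathbb E\|\xi-\xi_P^*\|_2^2=o(\tau_n)$. By part (a), applied conditionally on the pilot,
$$\mathbb E|\mu-\Psi(P)|\le\mathbb E\Big[\Delta+\sqrt{\bar\rho(\Delta+\bar\rho)}\Big]\le2\mathbb E\Delta+\bar\rho=o(\delta_n).$$

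Recall that $\sigma(P)\ge c\sqrt{\tau_n}$. Hence the standard deviation of $\xi(X,Y)$ given the fits is $\sigma(P)(1+o_P(1))$. Also, both $\mu-\Psi(P)$ and $\bar\rho/\gamma$ are $o_P(\sigma(P)/\sqrt n)$. Lemma 3.3, applied conditionally on the fits, shows that
$$\frac{\sqrt n\,(\hat\tau^{(1)}-\Psi(P))}{\sigma(P)}\ \longrightarrow\ \mathsf N(-z_\alpha,1)$$
uniformly in Kolmogorov distance.

Since $\hat\tau\ge\hat\tau^{(1)}$, the power is at least the stated expression. It is at most $\pi_n^*(P)$ by Theorem 3.4, and Proposition 2.4 completes the proof. ∎

### A.9 Proof of Theorem 3.7

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$ and $|\psi|\le1$. In this proof $k$ denotes the $d$th power of an integer. Divide the cube into $k$ equal subcubes, and let $\psi_1,\dots,\psi_k$ be the copies of $\psi$ fitted to them by rescaling the argument. For $\omega\in\{\pm1\}^k$, let $P_\omega$ have uniform features and regression function
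$$\eta_\omega=\eta_0+\epsilon\sum_j\omega_j\psi_j .$$
This law belongs to $\mathcal C(s)$ if $\epsilon\le\kappa'-\kappa$ and $\epsilon k^{s/d}\le c_0$, for a suitable $c_0>0$.

Put $a_j=\int\psi_j^2/(\eta_0(1-\eta_0))\le C/k$. Under $P_0^n$, the likelihood ratio of the uniform mixture of the $P_\omega^n$ has second moment
$$\mathbb E_{\omega,\omega'}\Big(1+\epsilon^2\sum_j\omega_j\omega_j'a_j\Big)^n\le\prod_j\cosh(n\epsilon^2a_j)\le e^{Cn^2\epsilon^4/k}.$$
Cauchy–Schwarz then gives
$$\mathbb E_\omega\mathbb E_{P_\omega}\phi_n'\le\alpha+\big(e^{Cn^2\epsilon^4/k}-1\big)^{1/2}+o(1).\tag{13}$$

*Part (a).* Fix $h,\beta>0$. Take $\epsilon^2=h\sqrt{\tau_n/n}$ and $k\sim\beta n\tau_n$. Then
$$n^2\epsilon^4/k\to h^2/\beta,\qquad \epsilon k^{s/d}\le C\sqrt h\,\beta^{s/d}\,n^{(1-\theta)(s-s_\theta)/d}.\tag{14}$$
Strong convexity of $F_x$ gives
$$\Psi(P_\omega)\ge\tau_n+\epsilon\sum_j\omega_j\int F_x'(\eta_0)\psi_j\,dx+c\epsilon^2.$$
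By Cauchy–Schwarz and (6), the middle term has variance at most $C\epsilon^2\tau_n/k$ over $\omega$. This is $o(\epsilon^4)$, since $n\epsilon^2\to\infty$. So $\Psi(P_\omega)\ge\tau_n+c\epsilon^2/2$ for all but a vanishing fraction of the sign vectors.

For those sign vectors, Proposition 2.4 gives $\pi_n^*(P_\omega)\ge\Phi(ch-z_\alpha)-o(1)$. Here we used $\sigma^2\le C\Psi$ and the fact that $(\Psi-\tau_n)/\sqrt\Psi$ increases with $\Psi$. Provided that the $P_\omega$ lie in $\mathcal C(s)$, (13) yields
$$\liminf_n\mathcal R_n(\phi_n';s)\ge\Phi(ch-z_\alpha)-\alpha-\big(e^{Ch^2/\beta}-1\big)^{1/2},\tag{15}$$
with $c$ and $C$ independent of $h$ and $\beta$.

If $s<s_\theta$, then (14) allows every $h$ and $\beta$. Letting $\beta\to\infty$ and then $h\to\infty$ gives the bound $1-\alpha$.

If $s=s_\theta$, the right side of (15) equals $h\big(c\Phi'(z_\alpha)-\sqrt{C/\beta}\big)+o(h)$ as $h\to0$. Choose $\beta$ so that the bracket is positive. Then choose $h$ so small that the right side of (15) is positive and the bound in (14) is at most $c_0$.

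*Part (b).* Place the $k$ bumps inside the subcube on which $\eta_0=\hat\eta$. Keep $k$ fixed and take $\epsilon=h/\sqrt n$. Then $P_\omega\in\mathcal C(s)$ for large $n$. Since $F_x(t)=|t-\hat\eta(x)|$, we have $\Psi(P_\omega)=\tau_n+ch/\sqrt n$, with $c$ independent of $k$.

The variable $\operatorname{sign}(\eta_\omega(X)-\hat\eta(X))\,(Y-\hat\eta(X))$ lies in $[-1,1]$. Its mean is at most $\Psi(Q)$ under every $Q$, with equality at $P_\omega$. Reject when its sample mean exceeds $\tau_n+\sqrt{2\log(1/\alpha)/n}$. By Hoeffding's inequality this test is valid, and its power at $P_\omega$ tends to one as $h\to\infty$, uniformly in $n$, $k$ and $\omega$.

On the other hand, $n^2\epsilon^4/k=h^4/k$ in (13). Let $n$, then $k$, then $h$ tend to infinity. ∎

### A.10 Proofs of Proposition 3.8 and Corollary 3.9

*Part (a).* Let $e_i\in\mathbb R^L$ have coordinates $(\mathbb 1\{i\text{ falls in bin }l\}-p_l)/\sqrt{p_l+1/L}$. These vectors are i.i.d. and centered, with $\|e_i\|^2\le L+1$. Their covariance matrix $\Gamma$ satisfies $\Gamma\preceq I$ and, by concavity,
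$$\operatorname{tr}\Gamma\le\sum_l\frac{p_l}{p_l+1/L}\le\frac L2 .$$
Since $p$ is feasible, the GRASP statistic is at most $S_1+S_2$, where
$$S_1=\frac1n\sum_i\|e_i\|^2,\qquad S_2=\frac1n\sum_{i\ne j}\langle e_i,e_j\rangle .$$
These two terms are uncorrelated. They satisfy $\mathbb ES_1\le L/2$, $\operatorname{Var}S_1\le L^2/n$, $\mathbb ES_2=0$ and $\operatorname{Var}S_2\le2\operatorname{tr}\Gamma^2\le L$. Chebyshev's inequality gives $\mathbb P(S_1+S_2\ge L)\le4/n+4/L$.

With $t=\sqrt{2L/\alpha}$, rejection also forces $S_2\ge t-1$. By Cantelli's inequality, this has probability at most $L/(L+(t-1)^2)\le2L/t^2=\alpha$.

*Part (b).* Let $p_l^y(x)$ be the probability of bin $l$ given $X=x$ and $Y=y$. A uniform $W$ has a uniform rank, so $p_l^0(x)+p_l^1(x)=2/L$. Therefore
$$|Lp_l-1|=\big|\mathbb E[(2\eta(X)-1)(Lp_l^1(X)-1)]\big|\le\delta:=\mathbb E|2\eta(X)-1|.$$
Put $\bar f(u)=\{f(1+u)+f(1-u)\}/2$. The numbers $Lp_l$ lie in $[1-\delta,1+\delta]$ and average to one. Bounding $f$ by its chord on this interval gives $L^{-1}\sum_lf(Lp_l)\le\bar f(\delta)$. Strict convexity gives
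$$\bar f(\delta)<\mathbb E\bar f(|2\eta(X)-1|)=\Psi(P).$$
Take $\tau=\bar f(\delta)$ and apply (a).

*The corollary.* Validity follows from (a), Theorem 3.4 and a union bound. The lower bounds on power in A.7 and A.8 are unchanged when Algorithm 2 is run at levels $\alpha_n\to\alpha$. The matching upper bounds hold for every valid test. ∎

### A.11 Proof of Theorem 4.1

*Size.* Since $0\le\chi\le M_0\le H/2$, the modified function in step 3 is bounded by $H$. Given the fits, its mean is still $\mu$. The terms added in step 4 also have mean zero. So A.6 applies unchanged.

*Exponent.* Under a law $Q$, the supremum of the means of the functions in the new step 4 equals $\Psi(Q)$ if $Q_X=P_X$. Otherwise it is infinite: take $g_j=0$, and let $g_{j'}$ range over multiples of the indicator of a dyadic cube on which the two marginals differ. The sets $\mathcal F_r$ in A.7 therefore decrease to the model-X null, and the same argument applies.

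*Envelope.* In A.2, replace $\xi_P^*$ by
$$\xi_P^{\rm MX}(x,y)=\xi_P^*(x,y)-F_x(\eta(x))+\Psi(P).$$
Its variance is $\sigma_{\rm MX}^2(P)$, and it has the same mean as $\xi_P^*$ under every law with marginal $P_X$. Under $P$, its conditional mean given $X$ is constant, so the tilted laws $Q_n$ keep the feature marginal. Both halves of A.2 thus carry over.

*Power.* Since $|\chi(x)-F_x(\eta(x))|\le C|\hat b_1(x)-\eta(x)|$, the modified function in step 3 is within $o_P(\sqrt{\tau_n})$ of $\xi_P^{\rm MX}$ in $L^2(P)$. The rest of A.8 is unchanged.

*Necessity.* All laws in A.9 have the same feature marginal, and the model-X envelope is at least the distribution-free one. So the lower bounds on regret persist. ∎
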